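# FedLBW Learns Its Validation Set: A Max-Margin Limit and a Sharp Memorization Threshold in Noisy Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) servers often score client models on a small proxy dataset. FedLBW weights each received model by the inverse of its proxy loss and never differentiates that loss, so the proxy data appear to be used for validation only. We ask whether they are learned nevertheless. For linear softmax models whose uploads carry Gaussian noise, we prove that they are, and we determine when.

Without noise, FedLBW converges in direction to the max-margin classifier of separable client data. With arbitrarily weak noise and compatible proxy data, it almost surely converges instead to the classifier that maximizes the margin on the *proxy* data, subject only to nonnegative margins on the client data.

The time needed has a discontinuous phase transition. For $M$ orthogonal binary proxy examples and $n\approx\kappa M$ clients per round, there is an explicit threshold $\kappa_c\approx0.096$ that does not depend on the noise level. Above it, all but an arbitrarily small fraction of the proxy labels are memorized in $O(n)$ rounds. Below it, the proxy error settles on an explicit plateau $\frac12-\kappa+O(\kappa^2)$, and memorization takes $\exp(e^{\Theta(M)})$ rounds. The last statement holds for Gaussian initialization of any variance if $\kappa\le1/20$, and of large enough variance otherwise.

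## 1. Introduction

In Federated Learning (FL), clients train on private data and a server combines their models. FedAvg [2] fixes the aggregation weights from the dataset sizes. Kundroo, Singh and Kim [1] proposed FedLBW for wireless networks, in which each weight is inversely proportional to the model's loss on a server-side proxy set. They stress that this set contributes no gradients, and they report good accuracy even when it comes from an unrelated domain.

Whether the proxy set really stays outside training matters for three reasons. First, it may come from consenting participants, and whatever the global model learns about it is broadcast to the clients. Second, a mismatched proxy is safe only if it does not determine the final classifier. Third, the convergence proof in [1] treats the weighted noise as having mean zero, although the weights are computed from the noisy models.

We study this question when each upload is perturbed by Gaussian noise, as happens with analog transmission or a Gaussian privacy mechanism. The inverse-loss weights favor perturbations that happen to help on the proxy set. We show that this preference eventually overrides the clients' training. Our contributions are the following.

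- We identify the almost sure limit of noisy FedLBW (Theorem 4.1). It maximizes the proxy margin, whereas the noiseless limit maximizes the client margin (Proposition 4.2). The theorem allows any number of classes, any data partition, local epochs, mini-batches and random dropouts.
- We find the exact ratio of participating clients to proxy examples at which the memorization time drops from doubly exponential to linear (Theorem 5.1).
- We compute the overfitting below this ratio. To first order, each participating client adds one correctly predicted proxy label, however weak the noise.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 finds the limit, and Section 5 finds the memorization time. Section 6 interprets the results, and Section 7 lists open problems.

## 2. Related Works

Several aggregation rules adapt their weights during training. FedLAW [3] optimizes the weights on a proxy set, and its experiments show that competing methods which train on that set are sensitive to its size. Kuruzov et al. [4] derive weights from client disagreement, without a proxy. These works do not describe what repeated reweighting learns about the server's data.

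Soudry et al. [5] proved that gradient descent on separable data converges in direction to the max-margin classifier. Nacson et al. [6] extended this to SGD, and Zhu et al. [7] studied distributed training with local steps. Ji and Telgarsky treated nonseparable data [8] and normalized steps [9]. In all these results the limit is determined by the data whose gradients are computed. Our noiseless Proposition 4.2 belongs to this line and uses the comparator technique of [8].

With noisy uploads, FedLBW contains an evolution strategy. It is classical that fitness-weighted Gaussian perturbations estimate a gradient [10, 11], and Lemma 4.1 is an instance of this, obtained from Stein's identity [12]. Recent work gives convex optimization rates for such methods [13]. Dailey et al. [14] explain, in linear and quadratic models, that a larger population keeps the signal of one update fixed while reducing its noise. The same balance between selection and random drift underlies the free fitness of Sella and Hirsh [15]. Exit from cones by random walks with vanishing drift, related to one step of our proof, was studied by MacPhee et al. [16].

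Adaptive data analysis studies the reuse of a holdout set. Blum and Hardt [17] showed that combining $k\le M$ random predictors according to their scores inflates the accuracy on $M$ holdout examples by order $\sqrt{k/M}$. Their attack is the closest precedent for our mechanism. Dwork et al. [18] limit such overfitting by randomizing the reported scores.

To our knowledge, no earlier work gives a max-margin limit for data that are only evaluated, or a sharp population threshold for overfitting a holdout set. Query counting cannot detect this threshold. Below it, FedLBW makes doubly exponentially many exact adaptive queries while its overfitting stays on a plateau.

## 3. FedLBW over a Noisy Uplink

### 3.1 Motivation and Overview

Averaging $n$ uploads divides the noise variance by $n$. It does not reduce the drift created by the weights, which is roughly $-\sigma^2\nabla\log\mathcal L$ for noise level $\sigma$ and proxy loss $\mathcal L$.

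The logarithm matters in two ways. Once the proxy set is fitted, the drift stays of constant size while the clients' gradients fade, and this determines the limit. While many proxy examples are misclassified, the drift is inversely proportional to their margins. It then competes with diffusion on equal terms at every scale, and this produces the threshold. Sections 4 and 5 prove these two claims.

### 3.2 Problem Formulation

There are $C$ clients with datasets $P_c$, a proxy set $V$, and $m$ classes. Example $i$ has label $y_i$ and features $\phi_i\in\mathbb R^d$ with $\|\phi_i\|\le1/\sqrt2$. The model $w\in\mathbb R^{m\times d}$ has logits $w\phi_i$, and we use the Frobenius inner product.

The *margin vectors* of example $i$ are $U_i=\{(e_{y_i}-e_k)\phi_i^\top:k\ne y_i\}$. They have norm at most $1$. The cross-entropy, total client loss and proxy loss are

$$
\ell_i(w)=\log\Big(1+\sum_{u\in U_i}e^{-\langle w,u\rangle}\Big),\qquad
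H=\sum_c\sum_{i\in P_c}\ell_i,\qquad
\mathcal L=\frac1{|V|}\sum_{i\in V}\ell_i .
$$

Each $\ell_i$ is convex, and

$$
-\nabla\ell_i(w)=\sum_{u\in U_i}p_u u,\qquad 0\le p_u\le e^{-\langle w,u\rangle},\qquad \sum_{u\in U_i}p_u=1-e^{-\ell_i(w)}\le\min\{1,\ell_i(w)\}. \tag{1}
$$

Hence $\ell_i$, $\log\ell_i$ and $\log\mathcal L$ are $1$-Lipschitz.

### 3.3 Noisy FedLBW Algorithm

In round $t$, each client $c$ in a random set $S^t$ starts from $w^t$ and runs $E$ epochs of mini-batch SGD with step size $\eta$. Each epoch uses every local example once, batches have size at most $B$, and there are at most $K$ steps in total. Call the result $\tilde w_c$. The server receives $w_c$ and aggregates as follows:

$$
w_c=\tilde w_c+\sigma\xi_c^t,\qquad
\beta_c=\frac{1/\mathcal L(w_c)}{\sum_{j\in S^t}1/\mathcal L(w_j)},\qquad
w^{t+1}=\sum_{c\in S^t}\beta_c w_c . \tag{2}
$$

The $\xi_c^t$ are independent standard Gaussian matrices. For $\sigma=0$ this is Algorithm 1 of [1]. By (1), all local iterates lie within $\eta K$ of $w^t$.

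## 4. Convergence Analysis of Noisy FedLBW

### 4.1 Notations for Analysis

- $U$ and $Z$: the lists of margin vectors of all client examples and of all proxy examples, respectively.
- $\gamma(w)=\min_{z\in Z}\langle w,z\rangle$: the proxy margin.
- $\hat w$: the solution of
$$
\min\ \tfrac12\|w\|^2\quad\text{subject to}\quad\langle w,z\rangle\ge1\ \ (z\in Z),\qquad\langle w,u\rangle\ge0\ \ (u\in U). \tag{3}
$$
- $\alpha_z,\alpha_u\ge0$: Lagrange multipliers for (3). Thus $\hat w=\sum_z\alpha_zz+\sum_u\alpha_uu$ and $\sum_z\alpha_z=\|\hat w\|^2\ge1$.
- $\Lambda=\|\hat w\|^{-2}\max_i\sum_{u\in U_i}\alpha_u$, where $i$ ranges over client examples.
- $r(w)=\langle w,\hat w\rangle/\|\hat w\|^2$: the coordinate along $\hat w$.
- $D(w)=\|w-r(w)_+\hat w\|^2$: the squared distance to the ray through $\hat w$.

Here $s_\pm=\max\{\pm s,0\}$. Constants in this section may depend on the data and the hyper-parameters. We use Gaussian concentration [19, Theorem 5.5]: if $f$ is $\lambda$-Lipschitz and $\xi$ is standard Gaussian, then

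$$
\mathbb E\,e^{s(f(\xi)-\mathbb Ef(\xi))}\le e^{s^2\lambda^2/2}\qquad(s\in\mathbb R). \tag{4}
$$

### 4.2 Assumptions

**Assumption 1 (Partial participation).** The set $S^t$ is nonempty and uniform given its size, with $\mathbb P(|S^t|\ge2)>0$. Client sets, batch orders and noise are mutually independent, and i.i.d. across rounds.

**Assumption 2 (Compatibility).** Problem (3) is feasible.

Assumption 2 holds for arbitrary labels when the feature vectors are linearly independent.

**Assumption 3 (Weak noise).** The noise level satisfies $\sigma>0$ and
$$
\sigma^2e^{\sigma^2}\Lambda\le\frac{\eta E}{BC}\,e^{-2\eta K}.
$$

Assumption 3 holds for all small $\sigma>0$, and for all $\sigma>0$ if $\Lambda=0$.

### 4.3 Key Technical Bounds

In the first two lemmas, the client set $S$ and the models $\tilde w_c$ are fixed, and only the noise is random.

**Lemma 4.1 (Hidden gradient step).**
$$
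\mathbb E\Big[\sigma\sum_c\beta_c\xi_c\Big]=-\sigma^2\sum_c\mathbb E\big[\beta_c(1-\beta_c)\nabla\log\mathcal L(w_c)\big].
$$

*Proof.* The gradient of $\beta_c$ with respect to $\xi_c$ is $-\sigma\beta_c(1-\beta_c)\nabla\log\mathcal L(w_c)$, which is bounded. Gaussian integration by parts gives $\mathbb E[\beta_c\xi_c]=\mathbb E[\nabla_{\xi_c}\beta_c]$. ∎

**Lemma 4.2 (Expected weights).** If the $\tilde w_c$ are within $2\eta K$ of each other, then $\mathbb E\beta_c\ge e^{-2\eta K-\sigma^2}/|S|$.

*Proof.* For $j\ne c$, the variable $\log\mathcal L(w_c)-\log\mathcal L(w_j)$ has mean at most $2\eta K$ and is $\sqrt2\sigma$-Lipschitz in $(\xi_c,\xi_j)$. By (4),
$$
\mathbb E[1/\beta_c]=\sum_j\mathbb E[\mathcal L(w_c)/\mathcal L(w_j)]\le|S|e^{2\eta K+\sigma^2}.
$$
Jensen's inequality finishes the proof. ∎

**Lemma 4.3 (Proxy gradient).** For every $w'$ we have $-\nabla\log\mathcal L(w')=\sum_zq_zz$, where $q_z\ge0$ and
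$$
\exp\big(-\max_{i\in V}\ell_i(w')\big)\le\sum_zq_z\le1 .
$$
Moreover, for every $w$, with $v=r(w)_+\hat w$,
$$
\langle w-v,-\nabla\log\mathcal L(w')\rangle\le|Z|+\Lambda H(w)+2\|w'-w\| .
$$

*Proof.* Take $q_z=p_z/\sum_{i\in V}\ell_i(w')$, with $p_z$ from (1). The bounds on $\sum_z q_z$ follow from $se^{-s}\le1-e^{-s}\le s$.

Put $g=\gamma(w')_+$. Then $\sum_{i\in V}\ell_i(w')\ge\log(1+e^{-g})\ge e^{-g}\log2$. Hence $q_z\le e^{-(\langle w',z\rangle-g)}/\log2$, which gives $q_z(\langle w',z\rangle-g)\le1$. Since $\langle v,z\rangle\ge r(w)_+$,
$$
\Big\langle w'-v,\sum_zq_zz\Big\rangle\le|Z|+\big(g-r(w)_+\big)_+ .
$$

Next, expand $\hat w$ by its multipliers and use $\langle w,u\rangle\ge-\ell_i(w)$ for $u\in U_i$. This gives $r(w)\ge\gamma(w)-\Lambda H(w)$. As $\gamma$ is $1$-Lipschitz, $g-r(w)_+\le\Lambda H(w)+\|w'-w\|$. Replacing $w'-v$ by $w-v$ costs at most another $\|w'-w\|$. ∎

For the proof of the theorem, define a *$\delta$-shifted round* to be a round in which the server receives $w_c=\tilde w_c+\delta\hat w+\sigma\xi_c$.

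**Lemma 4.4 (One-round drift).** Under Assumptions 1–3 there are constants $a,A>0$ such that, for every $w$ and $\delta\in[0,1]$, the output $w^+$ of a $\delta$-shifted round from $w$ satisfies
$$
\mathbb ED(w^+)\le D(w)+A,\qquad
\mathbb E\,r(w^+)\ge r(w)+\delta+a\mathbf 1\{\gamma(w)\ge0\},\qquad
\mathbb E\big(r(w^+)-r(w)\big)^2\le A .
$$

*Proof.* Write $w^+=w+\delta\hat w+\Delta$, where
$$
\Delta=\sum_c\beta_c(\tilde w_c-w)+\sigma\sum_c\beta_c\xi_c .
$$
Then $\mathbb E\|\Delta\|^2=O(1)$ uniformly in $w$ and $\delta$, which gives the third bound.

For the first bound, let $v=r(w)_+\hat w$. The point $v+\delta\hat w$ lies on the ray, so
$$
D(w^+)\le D(w)+2\langle w-v,\Delta\rangle+\|\Delta\|^2 .
$$
A client example $i$ has $\ell_i(v)\le\log m$, by the constraints in (3). At a local iterate $w'$, convexity therefore gives
$$
\langle w-v,-\nabla\ell_i(w')\rangle\le\ell_i(v)-\ell_i(w')+\eta K\le\log m+2\eta K-\ell_i(w).
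$$
In $\tilde w_c-w$, the negative gradients of each example carry total coefficient at least $\eta E/B$, and all coefficients sum to at most $\eta K$. Thus
$$
\langle w-v,\tilde w_c-w\rangle\le O(1)-\frac{\eta E}{B}\sum_{i\in P_c}\ell_i(w).
$$
We average this using Lemma 4.2 and $\mathbb E[\mathbf 1\{c\in S\}/|S|]=1/C$. We bound the noise term using Lemmas 4.1 and 4.3 and $\sum_c\beta_c(1-\beta_c)\le1$. The result is
$$
\mathbb E\langle w-v,\Delta\rangle\le O(1)+\Big(\sigma^2\Lambda-\frac{\eta E}{BC}e^{-2\eta K-\sigma^2}\Big)H(w).
$$
The last term is nonpositive by Assumption 3.

For the second bound, (1) and (3) give $\langle\tilde w_c-w,\hat w\rangle\ge0$. By Lemmas 4.1 and 4.3,
$$
\mathbb E\langle\Delta,\hat w\rangle\ge\sigma^2\,\mathbb E\sum_c\beta_c(1-\beta_c)\sum_zq_z(w_c)\ge0 .
$$
Suppose $\gamma(w)\ge0$. With a fixed positive probability, $|S|\ge2$ and all $\|\xi_c\|\le1$. On that event every $w_c$ is within $\rho=\eta K+\|\hat w\|+\sigma$ of $w$. Hence both $\beta_c$ and $1-\beta_c$ are at least $e^{-2\rho}/C$. Also $\ell_i(w_c)\le\log m+\rho$ for $i\in V$, so $\sum_zq_z(w_c)\ge e^{-\rho}/m$. This gives the constant $a>0$. ∎

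### 4.4 Main Result

**Theorem 4.1 (Noisy FedLBW maximizes the proxy margin).** Under Assumptions 1–3, from any initial model, almost surely
$$
w^t=r_t\,\hat w+O(\sqrt t\log t)\quad\text{with}\quad r_t=\Theta(t).
$$
In particular, $w^t/\|w^t\|\to\hat w/\|\hat w\|$ and $\mathcal L(w^t)=e^{-\Theta(t)}$.

*Proof.* Lemma 4.4 guarantees a constant drift only after the proxy set is fitted. We reach that region by a change of measure whose cost does not depend on the starting point.

*Step 1: Two inequalities.* Consider a run with deterministic shifts $\delta_t\in[0,1]$. Let $N_t$ be the martingale part of $r(w^t)$, with $N_0=0$, and put $G_t=\sqrt{D(w^t)}+|N_t|$. By Lemma 4.4, $D(w^t)+N_t^2+2A(T-t)$ is a nonnegative supermartingale for $t\le T$. Therefore
$$
\mathbb P\Big(\max_{t\le T}G_t\ge\lambda\Big)\le\frac{2\|w^0\|^2+4AT}{\lambda^2}. \tag{5}
$$
Since $\langle\hat w,z\rangle\ge1$ and $\|z\|\le1$, the same lemma gives
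$$
\gamma(w^t)\ge r(w^t)-\sqrt{D(w^t)}\ge r(w^0)+\sum_{s<t}\big(\delta_s+a\mathbf 1\{\gamma(w^s)\ge0\}\big)-G_t . \tag{6}
$$

*Step 2: A shifted run escapes.* Let $T\ge\|w^0\|^2$ be a positive integer. Apply (5) with horizon $2^{k+1}T$ and $\lambda=J2^k\sqrt T$, and sum over $k\ge0$. For a constant $J$ depending only on $A$, with probability at least $1/2$,
$$
G_t\le Jt/\sqrt T\qquad\text{for all }t\ge T .
$$
Take $T$ also at least $(J+1)^2$ and $J^2/a^2$. Use the shift $(J+1)/\sqrt T$ in the first $T$ rounds and no shift afterwards. Note that $r(w^0)\ge-\sqrt T$.

On the event above, suppose that $t\ge T$ and $\gamma(w^s)\ge0$ for $T\le s<t$. Then (6) gives
$$
\gamma(w^t)\ge J\sqrt T+a(t-T)-Jt/\sqrt T=(a-J/\sqrt T)(t-T)\ge0 .
$$
By induction, the event $\mathcal G=\{\gamma(w^t)\ge0\text{ for all large }t\}$ has probability at least $1/2$ for the shifted run.

*Step 3: The true run escapes.* The shifted run is obtained by translating each $\xi_c^t$, for $c\le C$ and $t<T$, by $(J+1)\hat w/(\sigma\sqrt T)$. The likelihood ratio has second moment $\exp(C(J+1)^2\|\hat w\|^2/\sigma^2)$. By Cauchy–Schwarz, the true run satisfies
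$$
\mathbb P(\mathcal G)\ge\tfrac14\exp\big(-C(J+1)^2\|\hat w\|^2/\sigma^2\big).
$$
This bound does not depend on $w^0$. By the Markov property it also holds for $\mathbb P(\mathcal G\mid w^0,\dots,w^t)$, for every $t$. Lévy's zero–one law gives $\mathbb P(\mathcal G)=1$.

*Step 4: The rate.* Apply (5) to the true run with $T=2^k$ and $\lambda=k2^{k/2}$. By Borel–Cantelli, $G_t=O(\sqrt t\log t)$ almost surely. On $\mathcal G$, (6) shows that $r(w^t)$ and $\gamma(w^t)$ are at least $at-o(t)$. The conditional drift of $r(w^t)$ is bounded, so both are also $O(t)$. The claims follow with $r_t=r(w^t)$. ∎

**Proposition 4.2 (Comparison with noiseless FedLBW).** Let $\sigma=0$ and $\eta\le1$, and let Assumption 1 hold. Suppose that
$$
\bar w=\arg\min\{\|w\|:\langle w,u\rangle\ge1\text{ for all }u\in U\}
$$
exists. Then $w^t/\|w^t\|\to\bar w/\|\bar w\|$ almost surely, for every proxy set.

*Proof.* Define $r$ and $D$ with $\bar w$ in place of $\hat w$. By (1), $r(w^t)$ is nondecreasing. Expanding $\bar w$ by its multipliers gives $r(w)\ge\min_u\langle w,u\rangle$.

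A batch loss $f$ satisfies $\|\nabla f\|^2\le f$ by (1). So a local step from $w'$ increases the squared distance to any $v$ by at most $2\eta f(v)-\eta f(w')$. We also have $\beta_c\ge e^{-2\eta K}/C$ and $\ell_i(w')\ge e^{-\eta K}\ell_i(w^t)$. By convexity of the squared norm, for some $a'>0$ and all $\rho\ge0$,
$$
\|w^{t+1}-\rho\bar w\|^2\le\|w^t-\rho\bar w\|^2+2\eta Km\,e^{-\rho}-a'\sum_{c\in S^t}\sum_{i\in P_c}\ell_i(w^t). \tag{7}
$$

Taking $\rho=\log T$ gives $\sum_{t<T}\mathbb EH(w^t)=O(\log^2T)$. By Markov's inequality and Borel–Cantelli, $\min_{t<T}H(w^t)\le T^{-1}\log^4T$ for all large $T=2^k$. Hence $r(w^T)\ge\log T-O(\log\log T)$.

Now use (7) pathwise with $\rho=\max\{r(w^T),\log T\}$. For $T\le t\le2T$ it gives $D(w^t)\le D(w^T)+O((\log\log T)^2)$. Summing over dyadic blocks,
$$
D(w^t)=O\big(\log t\,(\log\log t)^2\big)=o\big(r(w^t)^2\big).\qquad∎
$$

**Corollary 4.1 (Influence of the clients).** Under Assumptions 1 and 2, let $w_V$ be the max-margin classifier of the proxy set alone. If $\langle w_V,u\rangle\ge0$ for all $u\in U$, then FedLBW converges in direction to $w_V$ for every $\sigma>0$. Otherwise, some client example has margin exactly zero under $\hat w$.

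*Proof.* In the first case $\hat w=w_V$, and all $\alpha_u$ can be taken to be zero, so $\Lambda=0$. In the second case $\hat w\ne w_V$, so some $\alpha_u$ is positive and its constraint is tight. ∎

**Remark 4.1 (Interpretation).** The noiseless and noisy limits can be orthogonal. With margin vectors $u=(1,0)$ and $z=(-1,1)/\sqrt2$, they point along $(1,0)$ and $(0,1)$.

Lemma 4.1 also bears on the step $\mathbb E[M_t\mid w^t]=0$ in the proof of [1, Theorem 4.1], where $M_t$ is the weighted gradient noise. The assumptions there allow one local step with Gaussian gradient noise. In that case $-\eta M_t$ is the vector in Lemma 4.1. Its mean is nonzero whenever the proxy set is separable and at least two clients participate.

## 5. Memorization Time of Noisy FedLBW

### 5.1 Notations for Analysis

For $\theta\ge0$, let $\pi_\theta$ be the probability law on $\mathbb R$ with density proportional to $\exp(-y^2/2-\theta y_-)$. Let $R(\theta)=\int_0^\infty e^{-\theta y-y^2/2}dy$ be the Mills ratio. Define

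$$
p(\theta)=\pi_\theta(y\le0)=\frac{R(\theta)}{R(\theta)+R(0)},\qquad
\psi(\theta)=\int y_-\,d\pi_\theta=\frac{1-\theta R(\theta)}{R(\theta)+R(0)},
$$

$$
\Psi(\theta)=\tfrac12\theta\,\psi(\theta),\qquad
\kappa_c=\max_{\theta\ge0}\Psi(\theta)\approx0.096 . \tag{8}
$$

For $0<\kappa<\kappa_c$, let $\theta_\kappa$ be the smallest solution of $\Psi(\theta)=\kappa$, and put $p_\kappa=p(\theta_\kappa)$. We write $\mathrm{err}_t$ for the fraction of proxy examples with nonpositive margin under $w^t$.

### 5.2 Assumptions

**Assumption 4 (Unrelated proxy).** There are two classes. The proxy margin vectors $z_1,\dots,z_M$ are orthonormal and orthogonal to $U$.

This idealizes a high-dimensional proxy from another domain. The labels are arbitrary, and local training never changes a proxy margin. Any accuracy above one half is therefore memorization.

**Assumption 5 (Proportional regime).** Exactly $n$ clients participate in each round, and $n/M\to\kappa\in(0,\infty)$ as $M\to\infty$. The noise level $\sigma>0$ is fixed, and $w^0\sim\mathcal N(0,\tau_0I)$ with $\tau_0>0$ fixed.

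In this section constants do not depend on $M$, and "whp" means with probability tending to one. We use the following quantities.

- $x^t=(\langle w^t,z_j\rangle)_{j\le M}$: the proxy margins. We put $|x|^2=\frac1M\sum_jx_j^2$. Scalar functions and inequalities act on vectors coordinatewise.
- $h=\sigma^2/n$ and $\tau_t=\tau_0+th$: the variance per round and the accumulated variance.
- $\bar\ell(y)=\mathbb E\log(1+e^{-y-\sigma g})$ with $g\sim\mathcal N(0,1)$: the smoothed loss. We put $s=-\bar\ell'$ and $\bar{\mathcal L}(x)=\frac1M\sum_j\bar\ell(x_j)$.
- $\vartheta_t=2\kappa\sqrt{\tau_t}/\bar{\mathcal L}(x^t)$: the strength of selection. We put $T_\nu=\min\{t:\vartheta_t>\nu\}$.

The function $s$ is decreasing and Lipschitz, takes values in $(0,1)$, and satisfies $s(-y)=1-s(y)$. By convexity,

$$
y_-\le\bar\ell(y)\le y_-+\bar\ell(0),\qquad y\,s(y)\le\bar\ell(0),\qquad \bar{\mathcal L}(x^t)\ge\mathrm{err}_t\log2 . \tag{9}
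$$

By (2), $x^{t+1}=x^t+\sigma\sum_c\beta_c\xi_c$, where the $\xi_c$ are now standard Gaussian vectors in $\mathbb R^M$. Adding independent Brownian bridges, we obtain a standard Brownian motion $W$ in $\mathbb R^M$ with $W(\tau_0)=x^0$ and

$$
x^{t+1}=x^t+W(\tau_{t+1})-W(\tau_t)+Q_t,\qquad Q_t=\sigma\sum_c(\beta_c-1/n)\,\xi_c . \tag{10}
$$

We write $\mathbb E_t$ for expectation given the past at the start of round $t$.

### 5.3 Key Technical Bounds

**Lemma 5.1 (Shape of $\Psi$).** For $0<\kappa<\kappa_c$, the set $\{\Psi>\kappa\}$ is an interval with left endpoint $\theta_\kappa$.

*Proof.* Integration by parts gives $\theta(1-\theta R(\theta))=\int_0^\infty(1-y^2)e^{-\theta y-y^2/2}dy$. So $\Psi<1/2$, and $\Psi$ vanishes at $0$ and at infinity. With $b=\sqrt{1-2\kappa}$, the sign of $\Psi-\kappa$ is that of
$$
G(\theta)=\int_0^\infty(b^2-y^2)e^{-\theta y-y^2/2}dy-2\kappa R(0).
$$
The derivative of $e^{b\theta}G'(\theta)$ is $-\int_0^\infty y(y+b)(y-b)^2e^{-\theta(y-b)-y^2/2}dy<0$. Thus $G$ strictly increases and then strictly decreases. ∎

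**Lemma 5.2 (Selection term).** We always have $\mathbb E_tQ_t\ge0$. Uniformly over states with $\bar{\mathcal L}=\bar{\mathcal L}(x^t)$ at least a fixed positive constant, and uniformly over coordinates,
$$
\mathbb E_tQ_t=\frac{\kappa h}{\bar{\mathcal L}}\big(s(x^t)+o(1)\big),\qquad
\mathbb E_t|Q_t|^2=O\big(h^2/\bar{\mathcal L}^2\big).
$$

*Proof.* The loss $\mathcal L_c$ of upload $c$ has mean $\bar{\mathcal L}$. It is $(\sigma/\sqrt M)$-Lipschitz in $\xi_c$, and its logarithm is $\sigma$-Lipschitz. Put $a_c=\bar{\mathcal L}/\mathcal L_c$ and $\zeta=1/(\sqrt M\bar{\mathcal L})$.

By (4), $a_c$ and $1/a_c$ are $O(1)$ in every $L^k$. Also $a_c-1=a_c(\bar{\mathcal L}-\mathcal L_c)/\bar{\mathcal L}$ is $O(\zeta)$ in every $L^k$. If $\bar a$ is the average of the $a_c$, then $1/\bar a\le\frac1n\sum_c1/a_c$. Hence $n\beta_c-1=(a_c-\bar a)/\bar a$ is $O(\zeta)$ in every $L^k$ as well.

Lemma 4.1 gives
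$$
(\mathbb E_tQ_t)_j=\frac{\sigma^2}{M\bar{\mathcal L}}\,\mathbb E_t\!\left[\frac{n\beta_1(1-\beta_1)a_1}{1+e^{x_j^t+\sigma\xi_{1j}}}\right].
$$
This is nonnegative. The numerator is $1+O(\zeta+1/n)$ in $L^1$, and $\sigma^2/M=(\kappa+o(1))h$. This proves the formula for the mean.

The $M\times n$ Gaussian matrix $\Xi$ with columns $\xi_c$ satisfies $\mathbb E\|\Xi\|_{\rm op}^4=O((M+n)^2)$ [20, Theorem 4.4.5]. Also $\mathbb E_t\|\beta-\mathbf 1/n\|^4=O(\zeta^4/n^2)$. By Cauchy–Schwarz, $\mathbb E_t\|Q_t\|^2=O(\zeta^2)$. Divide by $M$ and use $1/M=O(h)$. ∎

Let $\vartheta(\tau)=\vartheta_t$ on $[\tau_t,\tau_{t+1})$, and let $X$ be the pathwise solution of
$$
dX=\frac{\vartheta(\tau)}{2\sqrt\tau}\,s(X)\,d\tau+dW,\qquad X(\tau_0)=x^0 .
$$
The next lemma is a synchronous coupling in the style of [21]. It holds without a time horizon.

**Lemma 5.3 (Uniform approximation).** For fixed $\nu,\epsilon>0$, whp $|x^t-X(\tau_t)|\le2\epsilon\sqrt{\tau_t}$ for all $t\le T_\nu$.

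*Proof.* Put $d^t=x^t-X(\tau_t)$. For $t<T_\nu$ we have $1/\bar{\mathcal L}(x^t)=O(\tau_t^{-1/2})$, and each coordinate of $X$ moves by $O(\sqrt h)$ in mean during the round. The Brownian increments cancel in $d^{t+1}-d^t$. So Lemma 5.2 gives
$$
\mathbb E_t[d^{t+1}-d^t]=\frac{h\vartheta_t}{2\sqrt{\tau_t}}\big(s(x^t)-s(X(\tau_t))\big)+b_t,\qquad
\mathbb E_t|d^{t+1}-d^t|^2=O(h^2/\tau_t),
$$
where $|b_t|=o(h/\sqrt{\tau_t})$ uniformly. For large $M$ we therefore have $|b_t|\le\epsilon(\sqrt{\tau_{t+1}}-\sqrt{\tau_t})$.

Let $v$ be the projection of $d^t$ onto the $|\cdot|$-ball of radius $\epsilon\sqrt{\tau_t}$, and let $F_t=|d^t-v|^2$. Then $v+b_t$ lies in the next ball, so $F_{t+1}\le|d^{t+1}-v-b_t|^2$. The vector $d^t-v$ is a nonnegative multiple of $d^t$. Since $s$ is decreasing, its inner product with $s(x^t)-s(X(\tau_t))$ is nonpositive. Hence, for a constant $A$,
$$
\mathbb E_tF_{t+1}\le F_t+Ah^2/\tau_t .
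$$
So $F_t/\tau_t+\sum_{k\ge t}Ah^2/\tau_k^2$, stopped at $T_\nu$, is a nonnegative supermartingale with initial value $O(h)$. The probability that it ever exceeds $\epsilon^2$ is $O(h)$. ∎

We compare $X$ with the process $Y^\theta$ defined coordinatewise by
$$
Y^\theta(\tau)=W(\tau)+\int_0^\tau\frac{\theta}{2\sqrt u}\,\mathbf 1\{Y^\theta(u)<0\}\,du . \tag{11}
$$

To construct it, take the stationary diffusion $(\chi(v))_{v\in\mathbb R}$ with drift $\frac12(-\chi+\theta\mathbf 1\{\chi<0\})$ and unit diffusion coefficient. Its marginal law is $\pi_\theta$, and $\sqrt\tau\,\chi(\log\tau)$ is a weak solution of (11). The drift in (11) is nonincreasing in the state, so solutions are pathwise unique. Weak existence and pathwise uniqueness give a strong solution, by the Yamada–Watanabe theorem [22, Section 5.3.D]. The coordinates of $Y^\theta$ are therefore i.i.d., and $W\le Y^\theta\le W+\theta\sqrt\tau$.

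**Lemma 5.4 (Long-time averages).** For $\theta\ge0$, $\epsilon>0$ and Lipschitz $f$, there is $a>0$ such that whp
$$
\Big|\frac1M\sum_jf\big(Y_j^\theta(\tau)/\sqrt\tau\big)-\int f\,d\pi_\theta\Big|\le\epsilon\qquad\text{for all }\tau\in[\tau_0,\exp(e^{aM})].
$$

*Proof.* The processes $v\mapsto f(e^{-v/2}Y_j^\theta(e^v))$ are i.i.d., continuous and stationary. Their suprema in absolute value over $[0,1]$ have all exponential moments, by the bounds on $Y^\theta$. Choose $\delta$ so that their expected oscillation over an interval of length $\delta$ is at most $\epsilon/4$.

On one such interval, apply Chernoff's bound to the values at the left endpoint and to the oscillations. The claim fails there with probability at most $3e^{-2aM}$, for some $a>0$. A union bound over $O(e^{aM})$ intervals finishes the proof. ∎

Fix $\nu$. We say that a property holds *eventually* if there are constants $\tau'\ge\tau_0$ and $a>0$ such that whp it holds in every round $t\le\min\{T_\nu,\exp(e^{aM})\}$ with $\tau_t\ge\tau'$. We call $\tau'$ its starting time. Put $\Gamma(\theta)=2\kappa/\psi(\theta)$, so that $\Gamma(\theta)-\theta$ has the sign of $\kappa-\Psi(\theta)$.

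**Lemma 5.5 (Self-consistency).** Let $\theta\ge0$ and $\epsilon>0$.

1. If eventually $\vartheta_t\le\theta$, then eventually $\vartheta_t\le\Gamma(\theta)+\epsilon$ and $\mathrm{err}_t\ge p(\theta)-\epsilon$.
2. If eventually $\vartheta_t\ge\theta$, then eventually $\vartheta_t\ge\Gamma(\theta)-\epsilon$ and $\mathrm{err}_t\le p(\theta)+\epsilon$. If the starting time in the hypothesis is independent of $\nu$, so is the one in the conclusion.

*Proof.* Work in one coordinate and write $Y=Y^\theta$. The difference $X-Y$ is absolutely continuous. While $\vartheta(\tau)\le\theta$, (9) gives
$$
\frac d{d\tau}(X-Y)_+^2\le\frac{\theta}{\sqrt\tau}(X-Y)_+\big(s(X)-\mathbf 1\{Y<0\}\big)\le\frac\theta{\sqrt\tau}X_+s(X)\le\frac{\theta\bar\ell(0)}{\sqrt\tau}. \tag{12}
$$
While $\vartheta(\tau)\ge\theta$, the same final bound holds for $(Y-X)_+^2$, because $1-s(X)=s(-X)$.

Up to time $\tau_{T_\nu}$ we also have $W\le X\le W+\nu\sqrt\tau$. Hence $X-Y\le\nu\sqrt\tau$ and $Y-X\le\theta\sqrt\tau$. We use these bounds at time $\tau'+1$ and integrate (12) from there. This gives $X\le Y+O(\tau^{1/4})$ in case 1. In case 2 it gives $X\ge Y-O(\tau^{1/4})$, with a constant that depends only on $\theta$, $\sigma$ and $\tau'$.

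Fix $\delta\in(0,1)$. By Lemma 5.3, whp $|x^t-X(\tau_t)|\le\delta^2\sqrt{\tau_t}$ for all $t\le T_\nu$. Then at most a fraction $\delta^2$ of the coordinates differ by more than $\delta\sqrt{\tau_t}$. Apply Lemma 5.4 to $y_-$ and to the two ramp functions that fall from $1$ to $0$ on $[-3\delta,-2\delta]$ and on $[2\delta,3\delta]$. The density of $\pi_\theta$ is below $1$. Using (9), whp for all $t\le\min\{T_\nu,\exp(e^{aM})\}$,

$$
\begin{aligned}
X(\tau_t)\le Y^\theta(\tau_t)+\delta\sqrt{\tau_t}\ &\Longrightarrow\ \bar{\mathcal L}(x^t)\ge(\psi(\theta)-3\delta)\sqrt{\tau_t},&&\mathrm{err}_t\ge p(\theta)-5\delta,\\
X(\tau_t)\ge Y^\theta(\tau_t)-\delta\sqrt{\tau_t}\ &\Longrightarrow\ \bar{\mathcal L}(x^t)\le(\psi(\theta)+3\delta)\sqrt{\tau_t}+\bar\ell(0),&&\mathrm{err}_t\le p(\theta)+5\delta.
\end{aligned} \tag{13}
$$

Both claims follow by taking $\delta$ small and then the starting time large. ∎

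### 5.4 Main Result

**Theorem 5.1 (Sharp memorization threshold).** Let Assumptions 4 and 5 hold, and fix $\epsilon\in(0,1)$. There are constants $a,A>0$ such that the following hold whp.

**(a)** If $\kappa>\kappa_c$, then $\mathrm{err}_t\le\epsilon$ for some $t\le An$.

**(b)** Let $\kappa<\kappa_c$. Suppose that either $\kappa\le1/20$, or $\tau_0$ exceeds a constant $\tau_*(\kappa,\sigma)$. Then $\mathrm{err}_t>1/4$ for all $t\le\exp(e^{aM})$, and
$$
|\mathrm{err}_t-p_\kappa|\le\epsilon\qquad\text{for all }An\le t\le\exp(e^{aM}).
$$

**(c)** For every $\kappa$, $\mathrm{err}_t\le\epsilon$ for some $t\le\exp(e^{AM})$.

*Proof.* *Step 1: Selection builds up.* Let $\mathcal A$ be the set of $\theta\ge0$ such that, for every $\nu$, eventually $\vartheta_t\ge\theta$, with a starting time independent of $\nu$. This set is an interval containing $0$. By Lemma 5.5, $\theta\in\mathcal A$ implies $[0,\Gamma(\theta))\subset\mathcal A$.

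If $\bar\theta=\sup\mathcal A$ is finite, continuity gives $\Gamma(\bar\theta)\le\bar\theta$, that is, $\Psi(\bar\theta)\ge\kappa$. Thus $\bar\theta=\infty$ if $\kappa>\kappa_c$, and $\bar\theta\ge\theta_\kappa$ if $\kappa<\kappa_c$.

*Step 2: Part (a).* We have $p(\theta)\to0$ as $\theta\to\infty$. By Step 1 and Lemma 5.5, eventually $\mathrm{err}_t\le\epsilon$, with a starting time $\tau'$ independent of $\nu$. Let $t'=O(n)$ be the first round with $\tau_{t'}\ge\tau'$, and choose $\nu=2\kappa\sqrt{\tau'}/(\epsilon\log2)$.

Whp, either $\mathrm{err}_{t'}\le\epsilon$ or $T_\nu<t'$. In the second case $\bar{\mathcal L}(x^{T_\nu})<\epsilon\log2$, so $\mathrm{err}_{T_\nu}<\epsilon$ by (9).

*Step 3: A barrier below the threshold.* Under the hypotheses of (b), we find $\nu$ with $\Psi(\nu)>\kappa$ such that whp $T_\nu>\exp(e^{aM})$.

Suppose first that $\tau_0$ is large, and let $\nu$ maximize $\Psi$. Since $\Psi(2)<0.094<\Psi(3/2)$, Lemma 5.1 gives $\nu<2$. Hence $p(\nu)>p(2)>1/4$. Choose $\delta>0$ with
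$$
\nu\,(\psi(\nu)-3\delta)>2\kappa,\qquad p(\nu)-5\delta>1/4 .
$$
We have $X(\tau_0)=W(\tau_0)\le Y^\nu(\tau_0)$. By (12), up to time $\tau_{T_\nu}$,
$$
X\le Y^\nu+(2\nu\bar\ell(0))^{1/2}\tau^{1/4}.
$$
The last term is at most $\delta\sqrt\tau$ if $\tau_0\ge\tau_*:=(2\nu\bar\ell(0))^2/\delta^4$. Then (13) gives, whp, $\vartheta_t<\nu$ and $\mathrm{err}_t>1/4$ for all $t\le\min\{T_\nu,\exp(e^{aM})\}$. By the definition of $T_\nu$, this forces $T_\nu>\exp(e^{aM})$.

Suppose instead that $\kappa\le1/20$, and take $\nu=0.6$. Up to time $\tau_{T_\nu}$ we have $X\le W+0.6\sqrt\tau$. A standard Gaussian $g$ satisfies
$$
\mathbb E(g+0.6)_-=0.168\ldots>1/6,\qquad \mathbb P(g\le-0.6)=0.274\ldots>1/4 .
$$
Apply Lemma 5.3 and Lemma 5.4 with $Y^0=W$, as in (13). Whp $\bar{\mathcal L}(x^t)>\sqrt{\tau_t}/6$ and $\mathrm{err}_t>1/4$ for all $t\le\min\{T_\nu,\exp(e^{aM})\}$. So $\vartheta_t<12\kappa\le\nu$ in these rounds, and again $T_\nu>\exp(e^{aM})$. Finally, $Y^\nu\le W+\nu\sqrt\tau$ gives $\psi(\nu)>1/6$, so $\Psi(\nu)>1/20\ge\kappa$.

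*Step 4: Part (b).* Fix $\nu$ from Step 3. Let $\underline\theta\le\nu$ be the infimum of all $\theta\ge0$ such that eventually $\vartheta_t\le\theta$. Lemma 5.5 and continuity give $\Gamma(\underline\theta)\ge\underline\theta$, that is, $\Psi(\underline\theta)\le\kappa$. By Lemma 5.1, $\Psi>\kappa$ on $(\theta_\kappa,\nu]$. Hence $\underline\theta\le\theta_\kappa$.

Together with Step 1, this shows that $\vartheta_t$ eventually lies in any given neighborhood of $\theta_\kappa$. Lemma 5.5 and the continuity of $p$ then give $|\mathrm{err}_t-p_\kappa|\le\epsilon$ eventually. Step 3 removes the restriction $t\le T_\nu$, and the starting time is reached in $O(n)$ rounds.

*Step 5: Part (c).* Let $T$ be the first round with $\mathrm{err}_t\le\epsilon$. Before $T$ we have $\bar{\mathcal L}\ge\epsilon\log2$. By (10) and Lemma 5.2, for large $M$ each increment of $x^t$ is then a nonnegative drift plus a martingale difference with mean square norm at most $2h$. In particular,
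$$
\mathbb E\,\big|x_-^{\min\{t,T\}}\big|^2\le2\tau_t . \tag{14}
$$

Start from a state $x$ with $|x_-|^2\le u$, where $u\ge1$ is a multiple of $h$, and put $b=3/\sqrt\epsilon$. For $u/h$ rounds, translate every coordinate of every $\sigma\xi_c$ by $bh/\sqrt u$. Since $nh=\sigma^2$, the likelihood ratio has second moment $e^{b^2M}$.

Each translated round is an ordinary round from a state shifted by $o(1)$, so the same increment bounds apply. If the error stays above $\epsilon$ throughout, the final state is at least $x+b\sqrt u\,\mathbf 1+N$, where the stopped martingale $N$ satisfies $\mathbb E|N|^2\le2u$. With probability at least $1/2$ we have $|N|\le2\sqrt u$. In that case at most a fraction $9/b^2=\epsilon$ of the coordinates of this lower bound are nonpositive. So the translated run reaches error $\epsilon$ with probability at least $1/2$. By Cauchy–Schwarz, the true run does so within $u/h$ rounds with probability at least $q=\frac14e^{-b^2M}$.

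Let $J=\lceil q^{-3}\rceil$. Apply this bound at round $J^k$, for $k\ge1$, with $u=h(J^{k+1}-J^k)$. By (14) and Markov's inequality,
$$
\mathbb P(T>J^{k+1})\le(1-q)\,\mathbb P(T>J^k)+O(q^3).
$$
Iterating $\lceil q^{-2}\rceil$ times shows that whp $T\le J^{\lceil q^{-2}\rceil+1}\le\exp(e^{AM})$. ∎

**Corollary 5.1 (One label per client).** As $\kappa\to0$, $p_\kappa=\frac12-\kappa+O(\kappa^2)$.

*Proof.* Since $\psi(0)=1/(2R(0))$, we have $\theta_\kappa=4R(0)\kappa+O(\kappa^2)$. Since $R'(0)=-1$, we have $p'(0)=-1/(4R(0))$. ∎

## 6. Results and Discussion

### 6.1 Impact of the Number of Participating Clients

Table 1 evaluates the formulas of Section 5.1. For comparison, under FedAvg the proxy margins are independent centered Gaussians, so the error in any given round is close to $1/2$.

**Table 1.** Proxy error of noisy FedLBW as a function of $\kappa=n/M$.

| $\kappa$ | $0.01$ | $0.05$ | $0.09$ | $\uparrow\kappa_c$ | $>\kappa_c$ |
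|---|---|---|---|---|---|
| $\theta_\kappa$ | $0.05$ | $0.33$ | $0.99$ | $1.55$ | none |
| Proxy error | $0.490$ | $0.439$ | $0.344$ | $0.287$ | reaches any $\epsilon>0$ |

**Interpretation.** A smaller proxy loss strengthens selection, which lowers the loss further. Below $\kappa_c$ this feedback stops at the fixed point $\theta_\kappa$. Above $\kappa_c$ there is no fixed point, so the plateau disappears abruptly. In this model the server needs about $10.4$ proxy examples per participating client to avoid fast memorization. Reducing $\sigma$ slows the process, but it changes neither the threshold nor the plateau.

The experiments in [1] use $1{,}000$ proxy examples and between $10$ and $50$ clients per round, which lies below the threshold. Ten clients with $100$ proxy examples would lie above it. These comparisons are only indicative, because those experiments use multi-class deep networks without injected noise.

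### 6.2 Limitations

Our results concern linear models on fixed features, and the isotropic Gaussian noise is our addition to the algorithm of [1]. Theorem 4.1 does not identify the limit when Assumption 2 or 3 fails. The constant $\kappa_c$ is proved only for binary orthogonal proxies. For $1/20<\kappa<\kappa_c$ we prove the plateau only for large initial variance. The threshold is therefore sharp for the slowest Gaussian initialization, and we have not excluded a smaller threshold in that interval for small initializations.

## 7. Conclusions and Future Scope

With noisy uploads, inverse-loss weighting trains on the data it evaluates. On compatible data, arbitrarily weak noise moves the limit from the clients' max-margin classifier to one that maximizes the proxy margin. For an orthogonal proxy, the ratio of participating clients to proxy examples decides whether memorization takes linear or doubly exponential time.

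Open problems include removing the condition on the initial variance, finding the threshold for correlated and multi-class proxies, and determining whether mini-batch noise alone has a similar effect in deep networks.
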